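# Suboptimal learning by kernel methods of bounded complexity: a proof by separate concavity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Minimization of the regularized empirical error over linear combinations of $n$ kernel functions is compared with minimization over the whole reproducing kernel Hilbert space. Kůrková and Sanguineti bounded the difference between the two optimal values by $u/n+v/\sqrt n$, with explicit $u$ and $v$. A short self-contained proof of their theorem is given. It adds to the error a penalty that makes it concave in each of the $n$ summands, and evaluates the resulting function at one point. No approximation theorem, random sampling, or error recursion is used. The proof gives the bound $u/n$ with the same $u$, and this bound is sharp.

**Keywords:** supervised learning, kernel methods, model complexity, rates of approximate optimization, concave penalties

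## 1 Introduction

In learning from data with Tikhonov's regularization, one minimizes the mean square error on a sample plus a multiple of the squared norm of a reproducing kernel Hilbert space (RKHS). By the Representer Theorem [8, 13], the solution uses one kernel function for each of the $m$ data points. For large samples, one would like to know how much is lost when only $n<m$ kernel functions are allowed.

Kůrková and Sanguineti [10, Theorem 5.1] proved that the loss is at most $u/n+v/\sqrt n$, and later obtained bounds of the same form for the expected error [11]. Their proof approximates the optimal solution in norm by the Maurey–Jones–Barron Theorem [3, 7, 12]. It then transfers this estimate using moduli of continuity and convexity of the error functional.

For smooth convex functionals, rates of order $1/n$ are known. Zhang [16] obtained them by greedy approximation, and Shalev-Shwartz, Srebro and Zhang [15] by both greedy and randomized methods. A general randomized estimate in Hilbert spaces is given by Bonnans et al. [4, Proposition 2.6]. These methods can also remove the term $v/\sqrt n$, so our contribution is the proof rather than the rate.

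Our proof rests on the observation that a lower bound for a continuous concave function extends from a set to its closed convex hull. The error functional is convex, but a penalty of size at most a constant over $n$ makes it concave in each of the $n$ summands separately. The value of this penalty at the optimal solution is exactly $u/n$. Concave quadratic penalties go back to Raghavachari's work on zero-one programming [14]. Other related ideas are credited in Section 6.

Sections 2 and 3 fix notation and recall the optimal solution. Section 4 describes the hypothesis sets and proves the observation above. Section 5 proves the theorem and its data-dependent form, and Section 6 compares the proof with earlier ones. The Appendix shows that the bound is sharp.

## 2 The regularized empirical error on a reproducing kernel Hilbert space

Let $\Omega$ be a nonempty set and $K:\Omega\times\Omega\to\mathbb R$ a *kernel*, i.e., a symmetric positive semidefinite function. Its RKHS $(\mathcal H_K(\Omega),\|\cdot\|_K)$ contains the functions $K_x=K(x,\cdot)$, and $f(x)=\langle f,K_x\rangle_K$ for all $f\in\mathcal H_K(\Omega)$ and $x\in\Omega$ [2]. We assume that $s_K=\sup_{x\in\Omega}\sqrt{K(x,x)}$ is finite, as the bounds of [10] also require. Then

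$$\|K_x\|_K\le s_K,\qquad |f(x)|\le s_K\|f\|_K. \tag{2.1}$$

For data $(x_1,y_1),\dots,(x_m,y_m)\in\Omega\times\mathbb R$ and $\gamma>0$, the *regularized empirical error* and its quadratic part are

$$\mathcal E_{\gamma,K}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\gamma\|f\|_K^2,\qquad Q(f)=\frac1m\sum_{i=1}^m f(x_i)^2+\gamma\|f\|_K^2.$$

Thus $t\mapsto\mathcal E_{\gamma,K}(f+th)$ is a polynomial of degree at most two in which $t^2$ has the coefficient $Q(h)$. By (2.1), $\mathcal E_{\gamma,K}$ is continuous and

$$\gamma\|h\|_K^2\le Q(h)\le(s_K^2+\gamma)\|h\|_K^2. \tag{2.2}$$

An *$\varepsilon$-near minimizer* of a functional $\Phi$ over a set $M$ is a $g\in M$ with $\Phi(g)<\inf_M\Phi+\varepsilon$.

## 3 The optimal solution

Let $\mathcal K[x]=(K(x_i,x_j))_{i,j=1}^m$ be the Gram matrix, $\mathcal I$ the identity matrix, and $y=(y_1,\dots,y_m)$. The following result is classical [8, 13]. We include its verification for completeness.

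**Theorem 3.1 (Representer Theorem)** *Let $c=(\gamma m\mathcal I+\mathcal K[x])^{-1}y$ and $g^o=\sum_{i=1}^m c_iK_{x_i}$. Then for every $h\in\mathcal H_K(\Omega)$,*

$$\mathcal E_{\gamma,K}(g^o+h)-\mathcal E_{\gamma,K}(g^o)=Q(h)\ge\gamma\|h\|_K^2. \tag{3.1}$$

*In particular, $g^o$ is the unique minimizer of $\mathcal E_{\gamma,K}$.*

**Proof.** The matrix $\gamma m\mathcal I+\mathcal K[x]$ is positive definite, so $c$ is well defined, and $g^o(x_i)-y_i=-\gamma mc_i$. Hence the part of $\mathcal E_{\gamma,K}(g^o+h)$ that is linear in $h$ equals

$$\frac2m\sum_{i=1}^m(g^o(x_i)-y_i)h(x_i)+2\gamma\sum_{i=1}^m c_ih(x_i)=0.\qquad\square$$

## 4 Hypothesis sets of bounded complexity and separately concave functions

Let $G_K=\{K_x:x\in\Omega\}$, and let $\operatorname{span}_nG_K$ be the set of linear combinations of at most $n$ elements of $G_K$. Writing $\operatorname{cl\,conv}$ for the closed convex hull, the *$G_K$-variation* [9] of $f$ is

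$$\|f\|_{G_K}=\inf\{r>0: f/r\in\operatorname{cl\,conv}(G_K\cup-G_K)\}.$$

In particular, $\|g^o\|_{G_K}\le\sum_i|c_i|<\infty$. Whenever $r=\|f\|_{G_K}$ is finite, we have $\|f\|_K\le s_Kr$ by (2.1), and

$$f\in\operatorname{cl\,conv}\{\pm rK_x:x\in\Omega\}. \tag{4.1}$$

Indeed, for $r>0$ the infimum is attained because the hull is closed, and for $r=0$ we have $f=0$.

**Proposition 4.1** *Let $S$ be a subset of a normed linear space $X$, let $b\in\mathbb R$, and let $F:X^n\to\mathbb R$ be continuous and concave in each variable separately. If $F\ge b$ on $S^n$, then $F\ge b$ on $(\operatorname{cl\,conv}S)^n$.*

**Proof.** Fix all variables but one. The values of the remaining variable for which $F\ge b$ form a closed convex set. If this set contains $S$, it contains $\operatorname{cl\,conv}S$. So the $n$ factors of $S^n$ can be enlarged to $\operatorname{cl\,conv}S$ one after another. $\square$

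## 5 Rates of convergence of suboptimal solutions

**Theorem 5.1** *Let $K$, the data, and $\gamma$ be as in Section 2, and let $g^o$ be the minimizer of $\mathcal E_{\gamma,K}$ over $\mathcal H_K(\Omega)$. Put*

$$a=(s_K\|g^o\|_{G_K})^2-\|g^o\|_K^2,\qquad u=(s_K^2+\gamma)\,a.$$

*Let $n$ be a positive integer, $\varepsilon_n>0$, and $g_n$ an $\varepsilon_n$-near minimizer of $\mathcal E_{\gamma,K}$ over $\operatorname{span}_nG_K$. Then:*

*(i)* $\inf_{g\in\operatorname{span}_nG_K}\mathcal E_{\gamma,K}(g)-\mathcal E_{\gamma,K}(g^o)\le\frac un$;

*(ii)* $\mathcal E_{\gamma,K}(g_n)-\mathcal E_{\gamma,K}(g^o)\le\frac un+\varepsilon_n$;

*(iii)* $\|g_n-g^o\|_K^2\le\frac1\gamma\left(\frac un+\varepsilon_n\right)$;

*(iv)* $\sup_{x\in\Omega}|g_n(x)-g^o(x)|^2\le\frac{s_K^2}\gamma\left(\frac un+\varepsilon_n\right)$.

**Proof.** (i) Let $r=\|g^o\|_{G_K}$ and $S=\{\pm rK_x:x\in\Omega\}$. On $\mathcal H_K(\Omega)^n$ consider the continuous function

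$$F(h_1,\dots,h_n)=\mathcal E_{\gamma,K}\Big(\frac{h_1+\dots+h_n}{n}\Big)+\frac{s_K^2+\gamma}{n^2}\sum_{j=1}^n\big(s_K^2r^2-\|h_j\|_K^2\big).$$

It is concave in each variable. Indeed, replacing one $h_j$ by $h_j+th$ gives a polynomial in $t$ of degree at most two, in which $t^2$ has the coefficient $\big(Q(h)-(s_K^2+\gamma)\|h\|_K^2\big)/n^2$. This is nonpositive by (2.2).

On $S^n$ the average lies in $\operatorname{span}_nG_K$ and the added terms are nonnegative, so $F\ge\inf_{\operatorname{span}_nG_K}\mathcal E_{\gamma,K}$ there. Since $g^o\in\operatorname{cl\,conv}S$ by (4.1), Proposition 4.1 gives

$$\inf_{g\in\operatorname{span}_nG_K}\mathcal E_{\gamma,K}(g)\le F(g^o,\dots,g^o)=\mathcal E_{\gamma,K}(g^o)+\frac un.$$

Item (ii) follows from (i) and the choice of $g_n$. Then (3.1) with $h=g_n-g^o$ gives (iii), and (2.1) gives (iv). $\square$

Theorem 5.1 of [10] states these four estimates with $u/n+v/\sqrt n$ in place of $u/n$, where $u$ is the same and $v=2(s_K^2+\gamma)\|g^o\|_K\sqrt a\ge0$. It therefore follows in full. Its assumptions $\min_i|y_i|=0$ and $\varepsilon_n\to0$ are not needed.

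To express the bound in terms of the data, we repeat the computation of [10, Proposition 5.2]. Let $\lambda_{\min}$ be the least eigenvalue of $\mathcal K[x]$ and $y_{\max}=\max_i|y_i|$.

**Corollary 5.2** *The estimates (i)–(iv) remain true when $u$ is replaced by any of the numbers*

$$(s_K^2+\gamma)\frac{(s_K^2m-\lambda_{\min})\|y\|_2^2}{(\gamma m+\lambda_{\min})^2}\ \le\ (s_K^2+\gamma)\frac{s_K^2\|y\|_2^2}{\gamma^2m}\ \le\ (s_K^2+\gamma)\frac{s_K^2y_{\max}^2}{\gamma^2}.$$

*In particular, if $s_K=1$, as for the Gaussian kernel, $u$ may be replaced by $(1+\gamma)y_{\max}^2/\gamma^2$.*

**Proof.** We have $\|g^o\|_{G_K}^2\le\|c\|_1^2\le m\|c\|_2^2$ and $\|g^o\|_K^2=c^T\mathcal K[x]c\ge\lambda_{\min}\|c\|_2^2$. Hence $a\le(s_K^2m-\lambda_{\min})\|c\|_2^2$. Now use $0\le\lambda_{\min}\le K(x_1,x_1)\le s_K^2$, together with $\|c\|_2\le\|y\|_2/(\gamma m+\lambda_{\min})$ and $\|y\|_2^2\le my_{\max}^2$. $\square$

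This gives the estimates (i)–(iv) of Corollaries 5.3–5.5 of [10], the last with the constant $1$ instead of $3$.

It also avoids a slip in the 2003 report. The simplified bound on the coefficient $\bar v$ of $1/\sqrt n$ in its Corollary 5.3 has $m^2$ in the denominator, whereas the preceding expression yields $m^{3/2}$. Its Corollaries 5.4 and 5.5 are derived from that bound. Corollary 5.2 shows that their conclusions are nevertheless correct.

## 6 Discussion

The shortest route to Theorem 5.1 that we know from earlier methods combines (2.2) and (3.1) with the Maurey–Jones–Barron estimate

$$\inf_{g\in\operatorname{span}_nG_K}\|g-f\|_K^2\le\frac{(s_K\|f\|_{G_K})^2-\|f\|_K^2}{n}. \tag{6.1}$$

That route already avoids the moduli used in [10], but it leaves the main work inside (6.1), which has two standard proofs.

- **Sampling** [3, 12]. One first approximates $f$ by a finite convex combination. For $f=g^o$, the expansion in Theorem 3.1 will not do, since $\|c\|_1$ may exceed $\|g^o\|_{G_K}$. One then draws $n$ independent terms, computes the variance of their mean, selects a good outcome, and removes the initial approximation by a limit.
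- **Greedy selection** [3, 7] (see also [6, Section 3]). One shows that a suitable next term exists, estimates the error after adding it, and solves the resulting recursion.

The proof in Section 5 replaces these steps, and the transfer from the norm to the functional, by checking the sign of one coefficient. Its only iteration is the passage through the $n$ variables in Proposition 4.1, which involves no error terms.

The proof of (i) uses neither the optimality of $g^o$ nor the convexity of $\mathcal E_{\gamma,K}$. Applied to the functional $\|\cdot-f\|_K^2$, with $f$ in place of $g^o$ and $1$ in place of $s_K^2+\gamma$, it proves (6.1) itself. Unlike the greedy algorithms in [15, 16], however, it does not provide a method for finding $g_n$ without knowing $g^o$.

The ingredients have well-known precedents. The penalty is of the type used in [14]. Moving to extreme points one direction at a time is familiar from the method of conditional expectations and from pipage rounding [1]. Proposition 4.1 can be read as a deterministic form of Jensen's inequality for independent variables, which links it to Maurey's argument. Variance-like quantities such as $a$ also underlie Cassels' proof of the Shapley–Folkman–Starr Theorem [5]. We are not aware of an earlier proof of Theorem 5.1 or of (6.1) by a separately concave penalty.

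## 7 Appendix

We show that for no $n$ can $u/n$ in Theorem 5.1 (i) be replaced by $\theta u/n$ with a constant $\theta<1$.

Fix $n$ and let $m>n$. Take $\Omega=\{1,\dots,m\}$, $x_i=i$, $K(i,j)=m+\delta_{ij}$, and $\gamma=m^2$. Choose $y=(\gamma m\mathcal I+\mathcal K[x])c$ with $c=(1/m,\dots,1/m)$. The $K_i$ are linearly independent, so $\|g^o\|_{G_K}=\|c\|_1=1$. Also $s_K^2=m+1$ and $\|g^o\|_K^2=m+1/m$. Hence $u=(m^2+m+1)(1-1/m)$.

Let $g=\sum_iw_iK_i$ have at most $n$ nonzero coefficients, and put $\sigma=\sum_iw_i$ and $d=1/n-1/m$. Since $\|w\|_2^2\ge\sigma^2/n$,

$$\|g-g^o\|_K^2=\Big(m+\frac1m\Big)(\sigma-1)^2+\|w\|_2^2-\frac{\sigma^2}{m}\ \ge\ m(\sigma-1)^2+d\sigma^2\ \ge\ \frac{md}{m+d}.$$

By (3.1), the left-hand side of (i) is at least $m^3d/(m+d)$. The ratio of this number to $u/n$ tends to $1$ as $m\to\infty$.
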